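\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\K}{{\sf K}}
\newcommand{\W}{{\sf W}}
\newcommand{\A}{{\sf A}}
\newcommand{\tp}{{\rm tp}}
\newcommand{\pt}{{\rm pt}}
\newcommand{\me}{{\sf me}}
\newcommand{\Tup}{\Pi_{\rm tuple}}
\newcommand{\Lst}{\Pi_{\rm list}}
\newcommand{\Nat}{\mathbb{N}}
\renewcommand{\phi}{\varphi}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\boxtimes$\par\medskip}

\begin{document}

\title{Knowing Who Did What to Whom:\\ The Decidable Quantifier Prefixes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper extends the epistemic logic of know-who to questions with several wh-words by allowing any prefix of quantifiers over names in front of knowledge. It uses Grove-Halpern models in which each name has one referent and each agent has at least one name. The main technical result is that there are exactly two maximal sets of prefixes with a decidable logic. One logic is NEXPTIME-complete. The other contains the pair-list reading of ``knows who is conspiring against whom'', lacks the finite model property, and is 2EXPSPACE-complete. For formulae without identity, the same classification holds for conceptual covers and for rigid names. With identity, these two semantics are undecidable already for two wh-words.
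\end{abstract}

\section{Introduction}

An artificial agent often has to identify several people together with their roles. A fraud detection system needs to know who pays whom, and an access control system who acts on whose behalf. \citet{en21} introduced and axiomatized a modality for knowing \emph{one} agent with a given property. They expected their logic to be decidable, unlike the quantified logics used for this purpose before. They also observed that it cannot express two sentences from \citet{bl86}: ``John knows who is conspiring against whom'' and ``John knows who insulted whom in whose presence''. In this paper we give a logic for such sentences and determine for which quantifier prefixes it is decidable.

\subsection{The Venona Cables}

From 1943 to 1980, American cryptanalysts worked on Soviet intelligence cables in a project known as Venona. People appear in these cables under cover names, and one person could have several. The physicist Klaus Fuchs was ``Rest'' and later ``Charles''. His courier Harry Gold was ``Goose'' and later ``Arno'' \citep{hk99}.

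What does it mean that an analyst of the cables knows who is a courier for whom? It is not enough for her to know that every source has some courier. On a weak reading, she knows one pair: \emph{there are} names $x$ and $y$ such that she knows that $y$ is a courier for $x$. On the \emph{pair-list} reading, she has a whole table: \emph{for each} name $x$ \emph{there is} a name $y$ such that she knows that if $x$ is a source, then $y$ is a courier for $x$. The readings differ in their quantifier prefixes, $\exists\exists$ and $\forall\exists$. On neither of them does she have to know that Rest and Charles are the same man.

Tables can be composed. From the name of a source, the analyst can look up his courier, then the courier's handler, then the handler's contact, and so on. Thus, whether she knows who has some property may depend on a chain of look-ups whose length is not visible in the statement.

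We show that, when each name has one referent and each agent has a name, reasoning about such knowledge is decidable for all prefixes of length two together. This is so even if the knowledge of different agents is nested and the language has identity. For the prefixes of length three it is undecidable. Both facts are instances of a classification of all sets of prefixes.

\subsection{Outline}

The next three sections define the models, the syntax, and the semantics. We then review the literature and state the results. Section Terms as Names gives a criterion of satisfiability that works for all prefixes. The two sections after it turn this criterion into decision procedures and adapt them to conceptual covers and rigid names. Section Lower Bounds shows that the procedures are optimal and that all other cases are undecidable. Open questions are listed in the conclusion.

\section{Grove-Halpern Models}

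We use the semantics of names of \citet{gh91}, with predicate symbols of any positive arity. Unary predicate symbols are also called propositional variables.

\begin{definition}\label{model}
A model is a tuple $(S,A,P,\{\sim_a\}_{a\in A},N,I,\pi)$, where
\begin{enumerate}
\item $S$, $A$, and $N$ are sets of states, agents, and names,
\item $P(a)\subseteq S$ is the set of states in which agent $a$ is present, and $A_s$ denotes the set $\{a\in A\mid s\in P(a)\}$,
\item $\sim_a$ is an equivalence relation on $P(a)$,
\item $I_{a,s}$ is a function from $N$ onto $A_s$ for each $a\in A$ and $s\in P(a)$,
\item $\pi(R,s)\subseteq (A_s)^r$ for each $r$-ary predicate symbol $R$ and each $s\in S$.
\end{enumerate}
It is a \emph{cover model} if all functions $I_{a,s}$ are bijections. It is \emph{rigid} if $N=A$, all agents are present in all states, and $I_{a,s}(n)=n$ for all $a$, $s$, and $n$.
\end{definition}

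Here $I_{a,s}(n)$ is the agent whom $a$ calls $n$ in state $s$. Item 4 is stronger than the corresponding condition of \citet{en21} in two ways. A name has exactly one referent, as in \citep{g95}, so that a tuple of names says who plays which role. Also, each agent has a name, so that a table with a row for each name leaves nobody out. Lemma~\ref{conservative} shows that these conditions do not change the logic of the original language.

Cover models forbid aliases such as Rest and Charles, as do the conceptual covers of \citet{a05}. Rigid models give the quantification over individuals used by \citet{h62}. Every rigid model is a cover model.

\section{Syntax}

A \emph{prefix} is a nonempty word over $\{\forall,\exists\}$. Formulae $\phi$ and \emph{matrices} $\mu$ are defined by the grammar
\begin{align*}
\phi&:=p\mid\neg\phi\mid\phi\to\phi\mid\K\phi\mid\A\phi\mid\W^{Q_1x_1\dots Q_kx_k}\mu,\\
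\mu&:=\phi(x_i)\mid R(x_{i_1},\dots,x_{i_r})\mid x_i=x_j\mid\neg\mu\mid\mu\to\mu,
\end{align*}
where $p$ is a propositional variable, $r\ge 2$, and $Q_1\dots Q_k$ is a prefix. The variables $x_1,\dots,x_k$ are distinct and include all arguments of the atoms of $\mu$. Hence, formulae have no free variables. Other Boolean connectives are abbreviations. For a set of prefixes $\Pi$, language $\Phi(\Pi)$ consists of the formulae that use only prefixes from $\Pi$.

As in \citep{en21}, a formula is a statement about an agent. Formula $\K\phi$ says that she knows $\phi$ about herself, and $\A\phi$ says that $\phi$ is true of everybody present. Atom $\phi(x)$ says that $\phi$ is true of $x$. The original know-who modality $\W\phi$ is $\W^{\exists x}\phi(x)$. The two readings from the introduction are
$$
\W^{\exists x\exists y}\,{\it courier}(y,x)
\qquad\mbox{and}\qquad
\W^{\forall x\exists y}({\it source}(x)\to{\it courier}(y,x)).
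$$
If $\lambda$ is the second of these formulae, then $\W^{\forall x\exists y}({\it watches}(y,x)\wedge\lambda(y))$ says that for everybody the agent can name a watcher who knows who is a courier for whom.

\section{Semantics}

\begin{definition}\label{sat}
For an agent $a$ and a state $s\in P(a)$, relation $(a,s)\Vdash\phi$ has the usual Boolean clauses and the following ones:
\begin{enumerate}
\item $(a,s)\Vdash p$ if $a\in\pi(p,s)$,
\item $(a,s)\Vdash\A\phi$ if $(b,s)\Vdash\phi$ for each $b\in A_s$,
\item $(a,s)\Vdash\K\phi$ if $(a,s')\Vdash\phi$ for each $s'\sim_a s$,
\item $(a,s)\Vdash\W^{Q_1x_1\dots Q_kx_k}\mu$ if
$$
Q_1n_1\in N\dots Q_kn_k\in N\;\;\forall s'\sim_a s:\quad s'\vDash\mu[I_{a,s'}(n_1),\dots,I_{a,s'}(n_k)].
$$
\end{enumerate}
In $s\vDash\mu[b_1,\dots,b_k]$, atom $\phi(x_i)$ means $(b_i,s)\Vdash\phi$, symbol $R$ denotes $\pi(R,s)$, and $x_i=x_j$ means $b_i=b_j$.
\end{definition}

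A formula is \emph{satisfiable} if it holds at some pair $(a,s)$ of some model. Epstein and Naumov suggested filtration as a way to decide their logic. No argument through finite models can work for pair-lists.

\begin{lemma}\label{infinite}
The formula
$\W^{\forall x\exists y}\big(p(x)\vee q(x)\to q(y)\wedge\neg p(y)\big)\wedge\neg\W^{\exists x}\neg p(x)$
is satisfiable, but only with infinitely many states and names.
\end{lemma}
\begin{proof}
Take the rigid model with $S=A=\Nat$ in which all states are indistinguishable, $p$ is true of $b$ in $s$ if $b=s$, and $q$ is true of $b$ in $s$ if $b>s$. The formula holds with $y=x+1$.

In any model of the formula, the first conjunct gives names $n_0,n_1,\dots$ such that $n_{i+1}$ is a witness for $n_i$. The second gives states $s_i$, indistinguishable from the current one, in which $p$ is true of the referent of $n_i$. In $s_i$, variable $p$ is false of the referent of $n_j$ for all $j>i$. Thus, $n_i\ne n_j$ and $s_i\ne s_j$ whenever $i<j$.
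\end{proof}

\section{Related Literature}

\citet{h62,h76} analyzes knowing who, including questions with several wh-words, by quantifiers placed in front of knowledge. \citet{g95} and \citet{a05} let such quantifiers range over names and over conceptual covers. These systems contain first-order logic and are undecidable. \citet{ent23} compare de dicto and de re modalities for a single wh-word.

First-order S5 is undecidable even with only unary predicates \citep{k62} and two variables \citep{kkz05}. The main source of decidable fragments is \emph{monodicity}, which allows at most one free variable under a modality \citep{wz01}. \citet{ahkmw25} extend this approach to non-rigid constants and counting. Neither reading of ``knows who is a courier for whom'' is monodic. Outside monodicity, decidability is known for an S5 description logic with modalized roles \citep{alt07}, where quantification over pairs is guarded, and for two-variable term-modal logic over arbitrary frames \citep{pr19}, where one of the two variables denotes the knower.

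The closest line of work is on \emph{bundled} fragments, which pack a quantifier and a modality into one operator. \citet{w17} proves that the bundle $\exists x\Box$ without identity is decidable over arbitrary frames, but that it is undecidable over S5. \citet{prw18}, \citet{lprw23}, and \citet{jp25} study combinations of bundles over arbitrary frames. The last of these works uses forests of Skolem witnesses to decide, over increasing domains, a fragment that expresses $\forall x\exists y\Box$ and has no finite model property. Our modalities bundle a whole prefix, but leave no variable free. This restriction is what makes decidability over S5 possible.

Several of our tools are borrowed. The criterion of satisfiability combines Skolemization with quasimodels \citep{wz01} and with a tree construction like that of \citet{en21}. Setting aside the elements of a unique type is the method of ``kings'' from two-variable logic \citep{gkv97}. Lemma~\ref{hard} follows the idea of \citet{k77} of checking a computation with one automaton per tape cell. Lemma~\ref{goedel} is similar in spirit to the undecidability of universality for automata on terms with shared subterms \citep{anr05}.

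\section{Main Results}

We define two sets of prefixes by regular expressions, omitting the empty word:
$$
\Tup=\exists^*\forall^*,
\qquad\qquad
\Lst=\exists^*\;\cup\;\exists^*\forall\exists^*\;\cup\;\exists^*\forall\forall.
$$
Knowledge of the first kind is witnessed by one tuple of names. Knowledge of the second kind may also need a table with one row for each name. Set $\Lst$ contains all prefixes of length at most two.

\begin{theorem}\label{main}
Let $\Pi$ be a decidable set of prefixes. Satisfiability for $\Phi(\Pi)$ in the models of Definition~\ref{model} is decidable if and only if $\Pi\subseteq\Tup$ or $\Pi\subseteq\Lst$. It is NEXPTIME-complete for $\Tup$. It is 2EXPSPACE-complete for $\Lst$, and also for the set of prefixes of length at most two.
\end{theorem}

\begin{theorem}\label{robust}
For formulae without identity, all statements of Theorem~\ref{main} hold over all models, over cover models, and over rigid models.
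\end{theorem}

\begin{theorem}\label{identity}
For formulae with identity, satisfiability for $\Phi(\{\exists\exists,\forall\exists\})$ is undecidable over cover models and over rigid models.
\end{theorem}

In relational first-order logic without identity, the maximal decidable prefix classes are $\exists^*\forall^*$ and G\"odel's class $\exists^*\forall\forall\exists^*$ \citep{bgg97}. By Theorem~\ref{robust}, the first survives in front of knowledge and the second does not. By Theorems~\ref{main} and~\ref{identity}, once the language has identity, decidability of pair-lists depends on allowing an agent to have several names.

\section{Terms as Names}\label{terms section}

Fix a formula $\phi_0$ of length $\ell$, with arbitrary prefixes. Let $\Sigma$ be the set of its subformulae, including those inside matrices. The letter $\omega$ ranges over the $\W$-formulae in $\Sigma$, and $\mu_\omega$ is the matrix of $\omega$.

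By a \emph{structure} we mean a first-order structure that interprets the predicate symbols of $\phi_0$ of arity at least two and has a unary predicate for each $\psi\in\Sigma$. The matrices are quantifier-free formulae of this signature. Let $\omega^\circ$ be the first-order sentence that consists of the quantifiers of $\omega$ followed by $\mu_\omega$.

The \emph{type} $\tp(d)$ of an element $d$ is the set of all $\psi\in\Sigma$ whose predicates hold of $d$. Its \emph{profile} is the set of $\K$-formulae and $\W$-formulae in $\tp(d)$. A type is \emph{coherent} if it respects the Boolean connectives within $\Sigma$ and contains $\psi$ whenever it contains $\K\psi$. A scene, defined next, describes a single state.

\begin{definition}\label{scene}
Let $G$ be a set of profiles. A \emph{$G$-scene} is a nonempty, at most countable structure $M$ such that, for each element $d$,
\begin{enumerate}
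\item $\tp(d)$ is coherent and the profile of $d$ belongs to $G$,
\item for each $\A\psi\in\Sigma$, we have $\A\psi\in\tp(d)$ iff $\psi\in\tp(e)$ for all $e\in M$,
\item if $\omega\in\tp(d)$, then $M\vDash\omega^\circ$.
\end{enumerate}
\end{definition}

For each $\omega$ with prefix $Q_1\dots Q_k$ and each $i\le k$, introduce a function symbol $f_{\omega,i}$ with one argument for each $j<i$ such that $Q_j\ne Q_i$. Call it existential or universal according to $Q_i$. Let $H$ be the set of ground terms built from these symbols and a countably infinite set of \emph{spare} constants. Consider the equations
\begin{equation}\label{skolem}
t_i=f_{\omega,i}(t_j: j<i,\;Q_j\ne Q_i).
\end{equation}
A tuple $\bar t\in H^k$ is a \emph{witness tuple} of $\omega$ if it satisfies (\ref{skolem}) whenever $Q_i=\exists$. It is a \emph{test tuple} of $\omega$ if it satisfies (\ref{skolem}) whenever $Q_i=\forall$.

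We use Skolemization in the following form. A statement $Q_1n_1\dots Q_kn_k\,\Psi$ about a nonempty set is true iff the existential symbols can be interpreted on this set so that $\Psi$ holds of all tuples satisfying their equations. It is false iff the universal symbols can be interpreted so that $\Psi$ fails of all tuples satisfying theirs.

\begin{definition}\label{naming}
For a profile $\Gamma$, a \emph{$\Gamma$-naming} of a scene $M$ is a function $h:H\to M$ such that
\begin{enumerate}
\item $M\vDash\mu_\omega[h(\bar t)]$ for each $\omega\in\Gamma$ and each witness tuple $\bar t$ of $\omega$,
\item each element of $M$ has infinitely many preimages.
\end{enumerate}
\end{definition}

\begin{lemma}\label{naming exists}
If a scene has an element of profile $\Gamma$, then it has a $\Gamma$-naming. Its value at one spare constant can be prescribed.
\end{lemma}
\begin{proof}
By item 3 of Definition~\ref{scene}, each sentence $\omega^\circ$ with $\omega\in\Gamma$ is true in the scene. Interpret its existential symbols by Skolem functions. Interpret the spare constants so that each element is used infinitely often, and the other symbols arbitrarily. Map each term to its value.
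\end{proof}

A \emph{demand} of a profile $\Gamma$ is either a formula $\K\psi\in\Sigma\setminus\Gamma$ or a pair $(\omega,\bar t)$, where $\omega\notin\Gamma$ and $\bar t$ is a test tuple of $\omega$. Consider triples $(M,d,h)$ in which $M$ is a $G$-scene, $d\in M$ has profile $\Gamma$, and $h$ is a $\Gamma$-naming of $M$. Such a triple \emph{meets} demand $\K\psi$ if $\psi\notin\tp(d)$. It meets demand $(\omega,\bar t)$ if $M\nvDash\mu_\omega[h(\bar t)]$.

\begin{definition}
A set of profiles $G$ is a \emph{certificate} if $\phi_0$ belongs to the type of an element of some $G$-scene, and each demand of each $\Gamma\in G$ is met by some triple.
\end{definition}

\begin{lemma}\label{to certificate}
If $\phi_0$ is satisfiable, then there is a certificate.
\end{lemma}
\begin{proof}
Definitions~\ref{model} and~\ref{sat} are first-order conditions on a structure whose sorts are states, agents, and names. By the L\"owenheim-Skolem theorem, we can assume that the model is countable. For each state $s$ with $A_s\neq\varnothing$, let $M_s$ be the structure on $A_s$ with relations $\pi(R,s)$ and types $\tp(b)=\{\psi\in\Sigma\mid(b,s)\Vdash\psi\}$. Let $G$ be the set of all profiles in these structures. Each $M_s$ is a $G$-scene. In particular, item 3 of Definition~\ref{scene} holds because $s\sim_b s$ and $I_{b,s}$ is onto $A_s$.

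Let $\Gamma$ be the profile of $a$ in $M_s$. By items 3 and 4 of Definition~\ref{sat}, it is also the profile of $a$ in $M_{s'}$ for each $s'\sim_a s$. Apply Skolemization to item 4 of that definition at $(a,s)$. This interprets on $N$ the existential symbols of each $\omega\in\Gamma$ and the universal symbols of each $\omega\notin\Gamma$. Interpret the spare constants so that each name is used infinitely often, and the other symbols arbitrarily. Let $\nu(t)\in N$ be the value of term $t$.

For each $s'\sim_a s$, function $I_{a,s'}\circ\nu$ is a $\Gamma$-naming of $M_{s'}$. Each demand of $\Gamma$ is met by one of the triples $(M_{s'},a,I_{a,s'}\circ\nu)$. For $\K\psi$, this is because $(a,s)\nVdash\K\psi$. For $(\omega,\bar t)$, it follows from the interpretation of the universal symbols of $\omega$.
\end{proof}

\begin{lemma}\label{from certificate}
If there is a certificate, then $\phi_0$ is satisfiable.
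\end{lemma}
\begin{proof}
Let $G$ be a certificate and let $N=H$. We create states and agents in countably many rounds. Each state $s$ comes with a $G$-scene $M_s$, whose domain is $A_s$ and which determines $\pi$ at $s$. Start with one state whose scene has $\phi_0$ in some type. All its agents are new.

Suppose that agent $a$ is new in a state $s$ and has profile $\Gamma$ there. Let $I_{a,s}$ be a $\Gamma$-naming of $M_s$, which exists by Lemma~\ref{naming exists}. For each demand of $\Gamma$, choose a triple $(M,d,h)$ that meets it, and create a state $s'$ in the next round. Scene $M_{s'}$ is a copy of $M$ with $a$ in place of $d$ and new agents in all other places. Function $I_{a,s'}$ is the copy of $h$.

Set $P(a)$ consists of $s$ and the states created for the demands of $a$. Let $\sim_a$ relate all of them. In each of these states, $a$ has profile $\Gamma$ and uses a $\Gamma$-naming.

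We prove by induction on $\psi\in\Sigma$ that $(a,s)\Vdash\psi$ iff $\psi$ belongs to the type of $a$ in $M_s$, for all $a$ and all $s\in P(a)$. For variables, Boolean connectives, and $\A$, this follows from Definition~\ref{scene}. Let $\Gamma$ be the profile of $a$. If $\K\psi\in\Gamma$, then by coherence $\psi$ belongs to the type of $a$ in each state of $P(a)$. If $\K\psi\notin\Gamma$, then it does not in the state created for this demand.

Finally, consider $\omega$. By the induction hypothesis, $\mu_\omega$ has the same meaning in each state as in its scene. If $\omega\in\Gamma$, then $\mu_\omega$ holds of the referents of each witness tuple in every state of $P(a)$. If $\omega\notin\Gamma$, then it fails of the referents of each test tuple in some state of $P(a)$. In both cases the claim follows by Skolemization, with each function symbol interpreted on $H$ by itself.
\end{proof}

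As a first application, we compare our models with the more general ones of \citet{en21}. There, a name has a nonempty set of present referents, agents may be nameless, and $\W\psi$ requires a name all of whose referents satisfy $\psi$ in all indistinguishable states.

\begin{lemma}\label{conservative}
Suppose that all $\W$-formulae in $\phi_0$ have the form $\W\psi$. If $\phi_0$ holds in such a general model with at least one name, then $\phi_0$ is satisfiable in our sense.
\end{lemma}
\begin{proof}
Define $M_s$ and $G$ as in Lemma~\ref{to certificate}. Each $M_s$ is a $G$-scene because each name has a referent. Let $\Gamma$ be the profile of $a$ in $M_s$. Its demands $\K\psi$ are met with the help of Lemma~\ref{naming exists}.

Consider a demand $(\W\psi,t)$. If $t$ is the constant $f_{\W\chi,1}$ with $\W\chi\in\Gamma$, let $n$ be a name witnessing $\W\chi$. Otherwise, let $n$ be any name. In some state $s'\sim_a s$, some referent $b$ of $n$ falsifies $\psi$. In the first case, $b$ also satisfies $\chi$. Take a $\Gamma$-naming of $M_{s'}$ and change its value at $t$ to $b$. It remains a $\Gamma$-naming, and the demand is met. Thus, Lemma~\ref{from certificate} applies.
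\end{proof}

\section{Decision Procedures}\label{decision section}

There are finitely many sets $G$, but a profile may have infinitely many demands. In this section, the prefixes of $\phi_0$ all belong to $\Tup$ or all belong to $\Lst$. Hence, existential symbols have arity at most one. For a set $\Delta\subseteq\Sigma$, let $F_\Delta$ be the set of unary existential symbols of the $\W$-formulae in $\Delta$.

Fix $G$, a profile $\Gamma\in G$, and a formula $\omega\notin\Gamma$ with prefix $Q_1\dots Q_k$. View $H$ as a forest in which the children of a term $u$ are the terms $f(u)$ with $f\in F_\Gamma$. Its roots are the terms whose outermost symbol is not in $F_\Gamma$. The existential constants of the formulae in $\Gamma$ are \emph{special} roots. The infinitely many other roots are \emph{ordinary}.

A tuple $\bar t\in H^k$ is \emph{refutable} if $M\nvDash\mu_\omega[h(\bar t)]$ for some triple $(M,d,h)$. It is \emph{generic} if, whenever $Q_i=\forall$, term $t_i$ is an ordinary root and none of $t_1,\dots,t_{i-1}$ lies in its tree.

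\begin{lemma}\label{generic}
All test tuples of $\omega$ are refutable iff all generic tuples are.
\end{lemma}
\begin{proof}
A permutation of the ordinary roots extends to a bijection of $H$ that fixes the special roots and commutes with each $f\in F_\Gamma$. This bijection permutes the witness tuples of each formula in $\Gamma$. Thus, composition with it preserves $\Gamma$-namings, and refutability is invariant under it.

Suppose that $t_1,\dots,t_{i-1}$ begins a test tuple and $Q_i=\forall$. Let $r$ be the right-hand side of (\ref{skolem}). It is an ordinary root. The earlier entries at existential positions are proper subterms of $r$, and those at universal positions are roots with other outermost symbols. Hence, no earlier entry lies in the tree of $r$. This shows that test tuples are generic.

Conversely, scan a generic tuple from left to right. At each universal position $i$, apply the permutation that exchanges $t_i$ and $r$. It fixes the earlier entries and keeps the tuple generic. The result is a test tuple.
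\end{proof}

\subsection{Tuples}

\begin{lemma}\label{tuple upper}
Satisfiability for $\Phi(\Tup)$ is in NEXPTIME.
\end{lemma}
\begin{proof}
Let $D$ be a nonempty subset of a $G$-scene. Add to $D$ a counterexample to each false $\A$-formula and witnesses for the existential quantifiers of each true sentence of the form $\omega^\circ$. This adds at most $2\ell$ elements. The resulting substructure is a $G$-scene, because universal sentences are preserved in substructures.

Here $F_\Gamma=\varnothing$. A map satisfying item 2 of Definition~\ref{naming} is a $\Gamma$-naming iff its values at the special roots witness the first-order sentences of the $\W$-formulae in $\Gamma$. If $(M,d,h)$ refutes $\bar t$, take $D$ to consist of $d$ and the values of $h$ at $\bar t$ and at the special roots. These values extend to a $\Gamma$-naming of the substructure. Thus, scenes with at most $4\ell+1$ elements suffice throughout.

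Up to permutations of the ordinary roots, there are at most $(2\ell)^\ell$ tuples for each $\Gamma$ and $\omega$. Guess $G$ and a small scene for $\phi_0$, for each demand $\K\psi$, and for each of these tuples that is generic. In the last case, also guess the values of $h$ at the tuple and at the special roots. All of this can be written down and checked in exponential time. Correctness follows from Lemmas~\ref{naming exists}, \ref{to certificate}, \ref{from certificate}, and~\ref{generic}.
\end{proof}

\subsection{Lists}

Now let all prefixes belong to $\Lst$. The entries of a tuple can lie arbitrarily deep in the forest. We show that the refutable tuples are nevertheless recognized by a finite tree automaton.

By adding vacuous quantifiers beforehand, we can assume that each $\W$-formula $\chi\in\Sigma$ is either \emph{linear}, with quantifiers $\exists\bar z\forall x\exists\bar y$, or \emph{quadratic}, with quantifiers $\exists\bar z\forall x\forall y$. Let $\Delta$ be a set of such formulae. Let $\kappa$ map their existential constants into a structure $X$, and write $\kappa_\chi$ for the resulting values of the variables $\bar z$ of $\chi$. Relative to $\Delta$ and $\kappa$, we use three notions.
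\begin{itemize}
\item Structure $X$ is \emph{pairwise correct} if $X\vDash\mu_\chi[\kappa_\chi,d,e]$ for all quadratic $\chi\in\Delta$ and all $d,e\in X$.
\item A \emph{successor family} of $d\in X$ is a family $(d_f)_{f\in F_\Delta}$ of elements such that $X\vDash\mu_\chi[\kappa_\chi,d,d_{f_1},\dots,d_{f_j}]$ for each linear $\chi\in\Delta$, where $f_1,\dots,f_j$ are the unary existential symbols of $\chi$.
\item The \emph{color} of $d$ is the set of pairs $(\chi,\alpha)$, where $\chi\in\Delta$ is quadratic, $\alpha$ is an atom of $\mu_\chi$, and $X\vDash\alpha[\kappa_\chi,d,d]$. There are at most $2^\ell$ colors.
\end{itemize}

\begin{definition}
A \emph{blueprint} $B=(C,\Delta,\kappa,T)$ consists of a nonempty structure $C$ with at most $2^\ell+3\ell+1$ elements, called the core, a set $\Delta$ as above, a map $\kappa$ into $C$, and a set of colors $T$. A structure $X$ with substructure $C$ \emph{conforms} to $B$ if it is pairwise correct and, for each $d\in X$,
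\begin{enumerate}
\item $\tp(d)$ is coherent, its $\W$-formulae are in $\Delta$, and the profile of $d$ is in $G$,
\item for each $\A\psi\in\Sigma$, if $\psi$ holds of all elements of $C$, then $\psi,\A\psi\in\tp(d)$, and otherwise $\A\psi\notin\tp(d)$,
\item if $d\notin C$, then the color of $d$ is in $T$.
\end{enumerate}
\end{definition}

Note that $X$ conforms iff all its substructures of the form $C\cup\{d,e\}$ do. The \emph{point} $\pt(d)$ of an element $d\in C$ is $d$ itself. The point of an element $d\notin C$ is the isomorphism type over $C$ of the substructure $C\cup\{d\}$. Points of the second kind are \emph{outer}.

A \emph{patch} is a conforming structure with at most $\ell+1$ elements outside $C$, together with a distinguished element, its center, and a successor family of the center. Consider sets of points $\mathcal P$ such that each $p\in\mathcal P$ is the point of the center of a patch all of whose points are in $\mathcal P$. These sets are closed under unions. Let $\mathcal P_B$ be the largest of them.

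A patch is \emph{live} if all its points are in $\mathcal P_B$. A live patch with center $d$ and family $(d_f)_f$ gives the \emph{transition} $\pt(d)\Rightarrow(\pt(d_f))_f$. The points will be the states of our automaton.

\begin{definition}
Blueprint $B$ is \emph{valid} if $C\subseteq\mathcal P_B$ and, for all outer points $p,q\in\mathcal P_B$, possibly equal, there is a conforming structure on $C\cup\{d,e\}$ with $d\ne e$, $\pt(d)=p$, and $\pt(e)=q$. We call such a structure a \emph{join} of $p$ and $q$.
\end{definition}

\begin{lemma}\label{extraction}
Let $M$ be a $G$-scene and $\Delta$ the set of $\W$-formulae in its types. Let $\kappa$ be such that $M$ is pairwise correct and each element has a successor family. For each nonempty $D\subseteq M$ of size at most $\ell+1$, there is a valid blueprint $(C,\Delta,\kappa,T)$ whose core is a substructure of $M$ containing $D$, and such that $\pt(d)\Rightarrow(\pt(d_f))_f$ for each $d\in M$ and each successor family of $d$.
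\end{lemma}
\begin{proof}
Let $C_0$ consist of $D$, the range of $\kappa$, and a counterexample to each false $\A$-formula. Obtain $C$ by adding each element of $M\setminus C_0$ whose color occurs only once in $M\setminus C_0$. Let $T$ be the set of colors in $M\setminus C$. Then $|C|\le 3\ell+1+2^\ell$, structure $M$ conforms, and each color in $T$ occurs at least twice in $M\setminus C$.

Any element of $M$, any of its successor families, and $C$ together form a patch. Thus, the set of points of $M$ is one of the sets $\mathcal P$ above, and so it is contained in $\mathcal P_B$. This gives $C\subseteq\mathcal P_B$ and the required transitions.

It remains to join outer points $p,q\in\mathcal P_B$, which need not occur in $M$. Represent them by conforming structures $C\cup\{d\}$ and $C\cup\{e\}$ with $d\neq e$. Choose \emph{distinct} elements $d',e'\in M\setminus C$ with the colors of $d$ and $e$. Complete the structure on $C\cup\{d,e\}$ as follows: a tuple containing both $d$ and $e$ belongs to a relation iff the corresponding tuple with $d'$ and $e'$ does in $M$.

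Let $\alpha$ be an atom of a quadratic formula $\chi\in\Delta$. Then $\alpha[\kappa_\chi,d,e]$ has the same truth value as $\alpha[\kappa_\chi,d',e']$ has in $M$. If $\alpha$ contains both $x$ and $y$, this holds by construction or, for an identity, because $d\ne e$ and $d'\ne e'$. Otherwise, it holds because the colors agree. The same argument applies to the pair $(e,d)$. Therefore, the new structure is pairwise correct, and it conforms.
\end{proof}

\begin{lemma}\label{realization}
For each valid blueprint $B$, there is a conforming $G$-scene $M_B$ whose set of points is $\mathcal P_B$ and in which, for each element $d$ and each transition $\pt(d)\Rightarrow(p_f)_f$, element $d$ has a successor family with $\pt(d_f)=p_f$ for all $f$.
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be conforming structures that agree on their intersection and have all their points in $\mathcal P_B$. We glue them into a structure on $X\cup Y$. Tuples inside $X$ or inside $Y$ keep their truth values. For each $d\in X\setminus Y$ and $e\in Y\setminus X$, the tuples over $C\cup\{d,e\}$ that contain both $d$ and $e$ take their values from a join of $\pt(d)$ and $\pt(e)$. Such a tuple determines the pair $(d,e)$, so there are no conflicts. All other tuples are false. Each substructure $C\cup\{d,e\}$ of the result lies in $X$, lies in $Y$, or is a join. Hence, the result conforms.

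Up to isomorphism, there are finitely many live patches. Structure $C$ conforms because it lies in one of them. Start with $C$ and glue to it a fresh copy of each live patch. Then proceed in rounds. In each round, take every element $d$ present at the start of the round and every live patch whose center has point $\pt(d)$. Glue on a copy of this patch that has center $d$ and meets the current structure in exactly $C\cup\{d\}$. The two structures agree on this set by the definition of a point.

The union $M_B$ is countable, conforms, and has the stated points and successor families. Items 1 and 2 of Definition~\ref{scene} follow from conformity. Item 3 holds because $M_B$ is pairwise correct and each element has a successor family.
\end{proof}

We return to the fixed $\Gamma$ and $\omega$. A \emph{header} is a triple $\eta=(B,d,\bar e)$, where $B$ is a valid blueprint, $d\in C$ has profile $\Gamma$, and $\bar e\in C^k$ falsifies $\mu_\omega$. In particular, $\Delta$ contains the $\W$-formulae of $\Gamma$. Let ${\downarrow}\bar t$ be the finite forest consisting of $t_1,\dots,t_k$ and their ancestors. An \emph{$\eta$-run} on $\bar t$ is a map $\rho:{\downarrow}\bar t\to\mathcal P_B$ such that
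\begin{itemize}
\item[(R1)] $\rho(t_i)=e_i$ for each $i\le k$,
\item[(R2)] for each node $u$, there is a transition $\rho(u)\Rightarrow(p_f)_f$ with $p_f=\rho(f(u))$ for each child $f(u)$ of $u$ in ${\downarrow}\bar t$,
\item[(R3)] $\rho(c)=\kappa(c)$ for each special root $c$ in ${\downarrow}\bar t$.
\end{itemize}

\begin{lemma}\label{run}
A tuple is refutable iff it has an $\eta$-run for some header $\eta$.
\end{lemma}
\begin{proof}
Suppose that $(M,d,h)$ refutes $\bar t$. Let $\Delta$ be the set of $\W$-formulae in the types of $M$. Let $\kappa$ agree with $h$ on the special roots. For each $\chi\in\Delta\setminus\Gamma$, let $\kappa_\chi$ witness the true sentence $\chi^\circ$. Since $h$ is a $\Gamma$-naming and is onto, $M$ is pairwise correct. Also, for each term $u$, the elements $h(f(u))$ with $f\in F_\Gamma$ extend to a successor family of $h(u)$. Apply Lemma~\ref{extraction} to $D=\{d,h(t_1),\dots,h(t_k)\}$. Then $\pt\circ h$ restricts to a run for the header $(B,d,h(\bar t))$.

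Conversely, let $\rho$ be a run for a header $(B,d,\bar e)$. We define $h:H\to M_B$, starting with the roots. On special roots, let $h$ agree with $\kappa$. Map each ordinary root $r\in{\downarrow}\bar t$ to an element with point $\rho(r)$. Map the infinitely many other ordinary roots so that each element is used infinitely often.

Given $h(u)$, choose a transition from $\pt(h(u))$, taking the one from (R2) if $u\in{\downarrow}\bar t$. Define the values $h(f(u))$ for $f\in F_\Gamma$ by the successor family that Lemma~\ref{realization} provides. By induction, $\pt(h(u))=\rho(u)$ on ${\downarrow}\bar t$.

Map $h$ is a $\Gamma$-naming. Indeed, item 1 of Definition~\ref{naming} holds for linear formulae by construction and for quadratic ones by pairwise correctness. An element of $C$ is the only element with its point, so $h(\bar t)=\bar e$ by (R1). Therefore, $(M_B,d,h)$ refutes $\bar t$.
\end{proof}

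\begin{lemma}\label{list upper}
Satisfiability for $\Phi(\Lst)$ is in 2EXPSPACE.
\end{lemma}
\begin{proof}
We try each set $G$ in turn. Blueprints, points, patches, and headers have descriptions of length $2^{O(\ell^2)}$. Thus, in doubly exponential time we can list them, compute each $\mathcal P_B$ by repeatedly deleting points that have no suitable patch, and test validity.

By Lemmas~\ref{extraction} and~\ref{realization}, a type occurs in a $G$-scene iff it occurs in the core of a valid blueprint. Here the map $\kappa$ needed in Lemma~\ref{extraction} exists by item 3 of Definition~\ref{scene}. With Lemma~\ref{naming exists}, this decides the condition on $\phi_0$ and all demands $\K\psi$. By Lemmas~\ref{generic} and~\ref{run}, it remains to decide, for each $\Gamma$ and $\omega$, whether some generic tuple has no run.

Put mark $i$ on node $t_i$ of ${\downarrow}\bar t$. Then every leaf is marked. The \emph{summary} of a node $u$ is the set of pairs $(\eta,p)$ such that some map on the subtree at $u$ satisfies (R1) and (R2) for $\eta$ and has value $p$ at $u$. A pair $(\eta,p)$ is in this summary iff $p=e_i$ for each mark $i$ of $u$, and there is a transition $p\Rightarrow(p_f)_f$ such that $(\eta,p_f)$ is in the summary of each child $f(u)$.

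A nondeterministic machine guesses the marked forest from the leaves to the roots. It holds at most $k$ trees. For each of them it stores only the set of all its marks, the marks of its top node, and the summary of that node. In one step, it creates a node, gives it some unused marks, and attaches some of the held trees as its children under distinct symbols of $F_\Gamma$. The node must receive at least one mark or child. At any time after all marks are used, the machine may stop and declare the top nodes to be distinct roots, each either ordinary or a specified special root. The forests so obtained are exactly the marked forests ${\downarrow}\bar t$, up to renaming ordinary roots.

The tuple is generic iff each mark $i$ with $Q_i=\forall$ is on an ordinary root and is the least mark in its tree. It has an $\eta$-run iff the summary of each root $r$ contains a pair $(\eta,p)$, with $p=\kappa(r)$ if $r$ is special. Both conditions can be read off the stored data, which has doubly exponential size. Savitch's theorem makes the test deterministic within doubly exponential space.
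\end{proof}

\section{Conceptual Covers and Rigid Names}

In this section, $\phi_0$ does not contain identity. For a $G$-scene $M$, let $M\times\Nat$ be the structure whose relations are the preimages of those of $M$ under the projection. It satisfies the same identity-free sentences as $M$, so it is a $G$-scene.

By item 2 of Definition~\ref{naming}, each $\Gamma$-naming $h$ of $M$ has a \emph{lift}: a bijection $h':H\to M\times\Nat$ with $h'(t)\in\{h(t)\}\times\Nat$ for all $t$. The second coordinate can be prescribed at any one term. A matrix holds of $h'(\bar t)$ iff it holds of $h(\bar t)$.

\begin{lemma}\label{covers}
If $\phi_0$ is satisfiable, then it is satisfiable in a cover model.
\end{lemma}
\begin{proof}
Take a certificate and repeat the construction of Lemma~\ref{from certificate}, with $M\times\Nat$ in place of each scene $M$ and lifts in place of namings. That proof uses item 2 of Definition~\ref{naming} only to make the functions $I_{a,s}$ onto. Now they are bijections.
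\end{proof}

Rigid models have more valid formulae, such as $\K\phi\to\W\phi$, because each agent knows her own name. Fix a spare constant $\me$. Call a certificate \emph{centered} if all its demands are met by triples $(M,d,h)$ with $h(\me)=d$.

\begin{lemma}\label{rigid}
Formula $\phi_0$ is satisfiable in a rigid model iff there is a centered certificate. For $\Tup$ and $\Lst$, this can be decided within the bounds of Lemmas~\ref{tuple upper} and~\ref{list upper}.
\end{lemma}
\begin{proof}
Given a rigid model, pass to a countable rigid one and repeat the proof of Lemma~\ref{to certificate} with $\nu(\me)=a$.

Conversely, let $G$ be a centered certificate and let $A=N=\Nat$. Each state will carry a copy, on the domain $\Nat$, of a $G$-scene of the form $M\times\Nat$. Start with a state that has $\phi_0$ in some type. In each round, consider every pair $(a,s)$ such that $s$ is not yet in a class of $\sim_a$. Let $\Gamma$ be the profile of $a$ in $s$. By Lemma~\ref{naming exists}, the scene of $s$ has a lifted $\Gamma$-naming $g:H\to\Nat$ with $g(\me)=a$.

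For each demand of $\Gamma$, take a triple $(M,d,h)$ that meets it and has $h(\me)=d$, and take a lift $h'$ of $h$. Create a state by transferring $M\times\Nat$ to $\Nat$ along the bijection $g\circ(h')^{-1}$. These new states and $s$ form one class of $\sim_a$.

In each state of this class, $a$ has profile $\Gamma$ and $g$ satisfies item 1 of Definition~\ref{naming}. For each demand $\K\psi$, some state of the class omits $\psi$ from the type of $a$. For each demand $(\omega,\bar t)$, some state falsifies $\mu_\omega[g(\bar t)]$. Since $g$ is a bijection, quantifying over $N$ amounts to quantifying over $H$. Thus, the induction in Lemma~\ref{from certificate} applies.

In the decision procedures, treat $\me$ as one more special root, whose required value is $d$. The permutations in Lemma~\ref{generic} then fix $\me$. In Lemma~\ref{tuple upper}, also check that $h(\me)=d$. In Lemmas~\ref{run} and~\ref{list upper}, put $\kappa(\me)=d$, where $d$ is the element in the header. Demands $\K\psi$ need no change, by Lemma~\ref{naming exists}.
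\end{proof}

\section{Lower Bounds}

The reductions in the next three lemmas produce formulae without identity that are either satisfiable in a rigid model or not satisfiable at all. Hence, these lemmas apply to all three classes of models. In the rigid models of this section, all states are indistinguishable to all agents.

\begin{lemma}\label{classical}
Satisfiability is NEXPTIME-hard for $\Phi(\Tup)$. It is undecidable for $\Phi(\{\forall\exists\forall\})$ and for $\Phi(\{\forall\exists,\forall\forall\forall\})$.
\end{lemma}
\begin{proof}
Take a conjunction of relational prenex sentences without identity, and replace each quantifier prefix with the corresponding modality $\W$. A model of the original conjunction is a one-state rigid model of the result. Conversely, if the result holds at $(a,s)$, then the original conjunction holds in state $s$, because $s\sim_a s$ and $I_{a,s}$ is onto.

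Satisfiability of relational sentences without identity is NEXPTIME-hard for $\exists^*\forall^*$ \citep{l80} and undecidable for $\forall\exists\forall$ \citep{kmw62}. Finally, $\forall x\exists y\forall z\,\mu$ is equisatisfiable with $\forall x\exists y\,R(x,y)\wedge\forall x\forall y\forall z\,(R(x,y)\to\mu)$, where $R$ is new.
\end{proof}

The next two bounds do not come from first-order logic. They need only propositional variables and no nested modalities.

\begin{lemma}\label{hard}
Satisfiability for $\Phi(\{\exists,\forall\exists,\forall\forall\})$ is 2EXPSPACE-hard.
\end{lemma}
\begin{proof}
We use the following corridor tiling problem. The input is a finite set of tiles with horizontal and vertical compatibility relations, an initial and a final tile, and a number $m$ in unary. The question is whether some rectangle of width $L=2^{2^m}$ can be tiled so that the first row starts with the initial tile and the last row ends with the final one. The problem is 2EXPSPACE-complete, by the standard representation of Turing machine configurations as rows \citep{veb97}.

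Write a tiling row by row as a word of \emph{blocks}. A block is an address followed by a tile. The address is the column number in $2^m$ bits, least significant first. For each address $z$, let $D_z$ be a deterministic automaton that checks the following:
\begin{enumerate}
\item the word is a sequence of blocks that starts with address $0$ and the initial tile and ends with address $L-1$ and the final tile,
\item adjacent blocks are horizontally compatible unless the second has address $0$,
\item a block that follows a block with address $z$ has address $z+1$ modulo $L$,
\item each block with address $z$ is vertically compatible with the next block with address $z$, if there is one.
\end{enumerate}
A word is accepted by all automata $D_z$ iff it describes a solution.

Automaton $D_z$ keeps an $m$-bit counter $j$ for the position within an address, and at each step it consults only bit $z_j$ of $z$. Using one carry bit, it compares the current address with both $z$ and $z+1$. Apart from the counter, it stores two tiles and a fixed number of flags. Thus, its configuration is a bit vector of polynomial length. For each letter $\sigma$, the next configuration is determined from the current one and $z_j$ by a Boolean formula of polynomial size that does not depend on $z$.

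Use a propositional variable for each bit of a configuration and one more variable $b$. Let ${\it start}(x)$ and ${\it accept}(x)$ say that $x$ carries the initial configuration and an accepting one, respectively. Let ${\it step}_\sigma(x,y)$ say that the configuration of $y$ results from that of $x$ on letter $\sigma$ when the consulted bit is $b(x)$. Let ${\it agree}(x,y)$ say that if $x$ and $y$ have equal counters, then $b(x)\leftrightarrow b(y)$. Consider the formula
$$
\W^{\exists x}{\it start}(x)\wedge\bigwedge_\sigma\W^{\forall x\exists y}{\it step}_\sigma(x,y)\wedge\W^{\forall x\forall y}{\it agree}(x,y)\wedge\neg\W^{\exists x}{\it accept}(x).
$$

Suppose that it holds at $(a,s)$. Choose a name $n_w$ for each word $w$ as follows: $n_\varepsilon$ is a witness for ${\it start}$, and $n_{w\sigma}$ is a witness for ${\it step}_\sigma$ at $n_w$. Consider a state $s'\sim_a s$. By ${\it agree}$, there is an address $z$ such that each agent in $s'$ with counter $j$ has $b=z_j$. By induction on $w$, the referent of $n_w$ in $s'$ carries the configuration of $D_z$ after reading $w$. If some word $w$ described a solution, then $n_w$ would witness $\W^{\exists x}{\it accept}(x)$. Hence, there is no solution.

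Conversely, suppose that there is no solution. Take the rigid model whose states are addresses and whose agents are words. In state $z$, word $w$ carries the configuration of $D_z$ after reading $w$, with $b=z_j$ for its counter $j$. The positive conjuncts hold, with witnesses $\varepsilon$ and $w\sigma$. The last conjunct holds because each word is rejected by some $D_z$. The lemma follows because 2EXPSPACE is closed under complement.
\end{proof}

\begin{lemma}\label{goedel}
Satisfiability for $\Phi(\{\exists,\forall\exists,\forall\forall\exists\})$ is undecidable.
\end{lemma}
\begin{proof}
Consider a machine with two counters. Each instruction leads from a control state $q$ to a control state $q'$ and acts on a counter $r\in\{1,2\}$. It increments the counter, decrements it provided that it is positive, or requires it to be zero. It is undecidable whether a control state $q_{\rm halt}$ is reachable from configuration $(q_0,0,0)$ \citep{m67}.

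Use propositional variables ${\it num}$, ${\it zero}$, ${\it lo}$, ${\it hi}$, $c_1$, $c_2$, and one for each control state. Take the conjunction of $\neg\W^{\exists x}q_{\rm halt}(x)$, the formulae
\begin{gather}
\W^{\exists x}\Big({\it num}(x)\wedge{\it zero}(x)\wedge q_0(x)\wedge\bigwedge_{r=1,2}(c_r(x)\leftrightarrow{\it lo}(x))\Big),\label{m1}\\
\W^{\forall x\exists y}\big({\it num}(x)\to{\it num}(y)\wedge({\it lo}(y)\leftrightarrow{\it hi}(x))\big),\label{m2}
\end{gather}
and, for each instruction, the formula
\begin{multline}\label{m3}
\W^{\forall x\forall y\exists z}\big(q(x)\wedge{\it num}(y)\wedge(c_r(x)\leftrightarrow u(y))\\
\to q'(z)\wedge(c_r(z)\leftrightarrow v(y))\wedge(c_{3-r}(z)\leftrightarrow c_{3-r}(x))\big).
\end{multline}
Here $(u,v)$ is $({\it lo},{\it hi})$ for an increment, $({\it hi},{\it lo})$ for a decrement, and $({\it lo},{\it lo})$ for a zero test. For a zero test, we also add ${\it zero}(y)$ to the premise.

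Suppose that the conjunction holds at $(a,s)$. Let $E$ be the $\sim_a$-class of $s$, and let $[p,n]$ be the set of states in $E$ where $p$ is true of the referent of $n$. Let $n_0$ be a witness for (\ref{m1}) and $n_{i+1}$ a witness for (\ref{m2}) at $n_i$. Put $Z_i=[{\it lo},n_i]$. Then $[{\it num},n_i]=E$ and $[{\it hi},n_i]=Z_{i+1}$.

Say that a name $n$ \emph{represents} configuration $(q,i_1,i_2)$ if $[q,n]=E$, $[c_1,n]=Z_{i_1}$, and $[c_2,n]=Z_{i_2}$. Name $n_0$ represents $(q_0,0,0)$. Suppose that $n$ represents a configuration to which an instruction applies. Use (\ref{m3}) with $x=n$, and with $y=n_{i_r-1}$ for a decrement and $y=n_{i_r}$ otherwise. The premise holds throughout $E$, so the witness for $z$ represents the next configuration. Thus, all reachable configurations are represented. By the negative conjunct, $q_{\rm halt}$ is not reachable.

Conversely, suppose that $q_{\rm halt}$ is not reachable. We define a rigid model with $S=\Nat$. An agent is any map $d$ from our variables to subsets of $\Nat$ such that
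\begin{enumerate}
\item[(a)] if $d({\it num})=\Nat$, then there is $i$ such that $d({\it lo})=\{i\}$, $d({\it hi})=\{i+1\}$, and $d({\it zero})=\Nat$ only if $i=0$,
\item[(b)] if $d(q)=\Nat$ for a control state $q$, then $d(c_1)=\{i_1\}$ and $d(c_2)=\{i_2\}$ for some reachable configuration $(q,i_1,i_2)$.
\end{enumerate}
Variable $p$ is true of $d$ in $s$ if $s\in d(p)$. The negative conjunct holds by (b). In the witnesses below, all variables not mentioned are mapped to $\varnothing$.

For (\ref{m1}), map ${\it num}$, ${\it zero}$, and $q_0$ to $\Nat$, map ${\it lo}$, $c_1$, and $c_2$ to $\{0\}$, and map ${\it hi}$ to $\{1\}$. For (\ref{m2}) at $d$, map ${\it num}$ to $d({\it num})$, ${\it lo}$ to $d({\it hi})$, and ${\it hi}$ to $\{i+1\mid i\in d({\it hi})\}$. Both maps satisfy (a) and (b).

For (\ref{m3}) at $d$ and $e$, let $U$ be the set of states in which the premise holds. Map $q'$ to $U$, $c_r$ to $e(v)$, and $c_{3-r}$ to $d(c_{3-r})$. This makes the matrix true in all states, so we only need to verify (b) when $U=\Nat$. In that case, $d$ describes a reachable configuration $(q,i_1,i_2)$ by (b), and $e$ describes a number $i$ by (a). The premise gives $i_r=i$ for an increment, $i_r=i+1$ for a decrement, and $i_r=i=0$ for a zero test. Therefore, the instruction applies, and the new map describes the resulting reachable configuration.
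\end{proof}

\noindent{\sc Proof of Theorems~\ref{main} and~\ref{robust}.}
The upper bounds are Lemmas~\ref{tuple upper}, \ref{list upper}, \ref{covers}, and~\ref{rigid}. The matching lower bounds are Lemmas~\ref{classical} and~\ref{hard}.

Suppose that $\Pi$ is contained in neither $\Tup$ nor $\Lst$. By means of vacuous quantifiers, a prefix can simulate each of its nonempty subsequences. A prefix outside $\Tup$ has subsequence $\forall\exists$. A prefix outside $\Lst$ either has at least three universal quantifiers, or has exactly two and an existential quantifier after the first of them. Thus, it has subsequence $\forall\forall\forall$, $\forall\exists\forall$, or $\forall\forall\exists$. Undecidability follows from Lemma~\ref{classical} in the first two cases and from Lemma~\ref{goedel} in the third.
\hfill$\boxtimes$\par\medskip

\noindent{\sc Proof of Theorem~\ref{identity}.}
It is undecidable whether a finite set of tiles can tile $\Nat\times\Nat$ \citep{b66}. Use a propositional variable for each tile and four more variables $p,p_1,p_2,p_3$. Let ${\it hor}(x,y)$ and ${\it ver}(x,y)$ say that $x$ and $y$ carry exactly one tile each and that these tiles are horizontally, respectively vertically, compatible. Take the conjunction of
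\begin{gather*}
\W^{\forall x\exists y}\big({\it hor}(x,y)\wedge(p_1(x)\leftrightarrow p(y))\wedge(p_3(x)\leftrightarrow p_2(y))\big),\\
\W^{\forall x\exists y}\big({\it ver}(x,y)\wedge(p_2(x)\leftrightarrow p(y))\wedge(p_3(x)\leftrightarrow p_1(y))\big),\\
\neg\W^{\exists x\exists y}\big(x\ne y\wedge(p(x)\leftrightarrow p(y))\big).
\end{gather*}

Suppose that it holds at $(a,s)$ in a cover model. Let $f,g:N\to N$ choose witnesses for the first two conjuncts. In the notation of Lemma~\ref{goedel}, each name $n$ satisfies
$$
[p,g(f(n))]=[p_2,f(n)]=[p_3,n]=[p_1,g(n)]=[p,f(g(n))].
$$
In a cover model, distinct names have distinct referents in every state. Hence, the third conjunct implies $g(f(n))=f(g(n))$. Fix a name $n$ and put at position $(i,j)$ the tile that the referent of $f^i(g^j(n))$ carries in state $s$. This is a tiling.

Conversely, given a tiling, take the rigid model with $S=A=\Nat\times\Nat$ in which each agent carries her tile in all states. Let $p$, $p_1$, $p_2$, and $p_3$ be true of agent $d$ exactly in state $d$, $d+(1,0)$, $d+(0,1)$, and $d+(1,1)$, respectively. The first two conjuncts hold with $y=x+(1,0)$ and $y=x+(0,1)$. The third holds because distinct agents $d$ and $e$ disagree on $p$ in state $d$.
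\hfill$\boxtimes$\par\medskip

\section{Conclusion}

This paper makes three contributions. First, it extends the know-who modality to groups whose members have different roles, without changing the logic of the original language. Second, for models in which each name has one referent and each agent has a name, it identifies the two maximal decidable sets of prefixes and their exact complexity. Third, it shows that the classification carries over to conceptual covers and rigid names without identity, and fails for both of them with identity.

Our modalities evaluate the whole matrix inside the agent's knowledge. The results therefore do not cover exhaustive readings such as ``of each pair that actually conspires, John knows that it does''. We also leave open the classification for names with several referents, the decidability of $\Phi(\Lst)$ over finite name spaces, which by Lemma~\ref{infinite} give a different logic, and the axiomatization of the two decidable logics.

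\end{document}
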